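\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Rank--Inertia Criterion for the Approximate\\ Positive Degree of a Covariance Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalman asked whether the positive degree of a partial covariance sequence can be read off from the rank of a matrix, as its algebraic degree can. We give a criterion of this kind, valid up to logarithmic factors in degree and error, when the Toeplitz matrix of the data is to be matched within a tolerance in operator norm. Let $\ell\times\ell$ covariances $C_0,\dots,C_n$ be given, with $n\ge8$ and $C_0\le I$, let $0<\eps\le1$, and let $L$ be of order $\log(n\ell/\eps)$. We continue the data by an explicit least-squares formula and form an index $\nu$. It is the numerical rank of the Hankel matrix of the continuation, plus $n/m$ for each Toeplitz eigenvalue that first falls below $-\eps$ at lag $n+m\le 2n$. Any positive model of degree $d$ with error at most a small multiple of $\eps/L^2$ forces $\nu=O(L^3(d+1))$. Conversely, there is a positive model of degree $O(\ell L\nu)$ with error $O(L\eps)$, and it can be built in polynomially many steps of exact linear algebra. No assumption is made on poles, zeros, conditioning or singular value gaps.
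\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral estimation and system identification both call for small models of a stationary process, built from finitely many covariance lags. The data are real $\ell\times\ell$ matrices $C_0=C_0',C_1,\dots,C_n$ such that
\begin{equation}\label{T}
T=[C_{i-j}]_{i,j=0}^n\ge0,\qquad C_{-k}:=C_k',
\end{equation}
where $'$ denotes transposition. One looks for a positive rational spectral density having these matrices as its first Fourier coefficients. The degree of the density is the state dimension of its minimum-phase shaping filter. For $T>0$, the least possible degree is called the \emph{positive degree} of the data. Attaining it is the minimal partial stochastic realization problem, which goes back to Kalman \cite{Kalman}.

For $\ell=1$, the solutions of degree at most $n$ are parameterized by their spectral-zero polynomial $\sigma$ \cite{G87,BLGM}. Byrnes and Lindquist \cite{BL} showed that the degree of a solution is the rank of the solution $P(\sigma)$ of a Riccati-type equation, the Covariance Extension Equation (CEE). Cui and Lindquist \cite{CL} extended this equation to general and to matrix-valued interpolation data, and used the small singular values of $P(\sigma)$ for model reduction. How to choose $\sigma$ so that the reduction is nearly the best possible was left open.

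If positivity is dropped, the least degree, called the \emph{algebraic degree}, is given by the rank of a Hankel matrix. As reported in \cite{CL,L17}, Kalman asked in 1972 for a similar criterion for the positive degree. The two degrees can differ widely, which is why subspace identification may fail \cite{LP,DLM}. Moreover, for $\ell=1$ every value from about $n/2$ to $n$ is the positive degree on an open set of data \cite{BL}, whereas a matrix depending polynomially on the data has a single generic rank. This led \cite{CL,L17} to suggest that nothing better than the formula $\min_\sigma\rank P(\sigma)$ can be expected.

Estimated covariances, however, need only be matched to the accuracy with which they are known. We show that Kalman's question then has an affirmative answer up to logarithmic factors, provided that inertia is admitted along with rank. The criterion reads
\begin{equation}\label{informal}
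\text{positive degree}\ \approx\ \text{Hankel rank}+\sum_j\frac n{m_j},
\end{equation}
where $n+m_1,n+m_2,\dots$ are the lags at which the Toeplitz matrix of an explicit deterministic continuation of the data acquires its negative eigenvalues. Thus a loss of positivity right after the window costs about $n$ states, and a loss one window later costs about one. All quantities in \eqref{informal} are taken at a tolerance $\eps$. The sign $\approx$ hides powers of $\log(n\ell/\eps)$ in both degree and tolerance, and in one direction a factor $\ell$. Theorem~\ref{thm:criterion} is the precise statement. The proof is constructive and produces a model that is optimal up to such factors (Theorem~\ref{thm:algorithm}).

Approximate covariance matching by convex optimization is studied in \cite{Enqvist,RKL}, and positivity of a subspace estimate is enforced by semidefinite programming in \cite{MSM}. These methods do not compare the degree obtained with the least degree possible. Hankel-norm approximation \cite{Glover} does make such a comparison, but it starts from an infinite sequence, and here the extension is the unknown. Closest to our construction is the work of Kapralov, Lawrence, Makarov, Musco and Sheth \cite{KLMMS} on low-rank approximation of positive semidefinite Toeplitz matrices, that is, on line spectra. Counting frequency bands by eigenvalues, and compressing the spectrum in each band, are ideas found there. In our problem $T$ usually has full rank, and the eigenvalues to be counted are negative ones that appear outside the data window.

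Our continuation is a regularized Pad\'e approximant; see \cite{GGT} for a different one. Its analysis is a quantitative form of the classical uniqueness proof for Pad\'e approximants, which also underlies Welch--Berlekamp decoding \cite{WB}. The use of a small-norm filter fitted to a signal of unknown structure is due to Juditsky and Nemirovski; see \cite{Ostrovskii} and its references.

Section~\ref{sec:prel} defines the quantities in \eqref{informal}. Section~\ref{sec:main} introduces the continuation and states the main theorems, which are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:examples} treats two examples, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries on the Positive Degree}\label{sec:prel}

\subsection{The positive degree at a tolerance}

Throughout the paper we assume \eqref{T} and
\begin{equation}\label{standing}
n\ge8,\qquad C_0\le I,\qquad 0<\eps\le1 .
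\end{equation}
The condition on $C_0$ is a choice of scale. We set
\begin{equation}\label{params}
L=\Big\lceil\log_2\frac{40n\ell}{\eps}\Big\rceil,\quad Q=2^L,\quad R=Q^{1/n},\quad \lambda=n\ell,\quad s=\frac\lambda Q ,
\end{equation}
so that $L\ge9$ and $\eps/80<s\le\eps/40$. The letter $c$ denotes a positive absolute constant, which may change from line to line. The symbol $\|\cdot\|$ is the operator norm, and $\int$ without a specified measure is the mean over the unit circle $\T=\{e^{\ii\theta}\}$. A function is \emph{real} if its Taylor or Fourier coefficients are real.

For a matrix function $\Phi=\sum_k\Phi_kz^k$ on $\T$, define
\[
T_m(\Phi)=[\Phi_{i-j}]_{i,j=0}^m,\qquad H(\Phi)=[\Phi_{i+j-1}]_{i,j\ge1},\qquad \deg\Phi=\rank H(\Phi).
\]
Then $T_m(\Phi)$ represents the form $\int x^*\Phi x$ on vector polynomials $x$ of degree at most $m$. The degree of a sum or product is at most the sum of the degrees. If $\Phi=F+F^*$ on $\T$, with $F$ rational and analytic in $|z|\le1$, then $\deg\Phi=\deg F$ is the McMillan degree of $F$.

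A \emph{model} is a real rational $\Phi$ without poles on $\T$ that is Hermitian and positive definite there. It has a stable minimum-phase shaping filter of dimension $\deg\Phi$. The \emph{positive degree at tolerance} $\tau>0$ is
\begin{equation}\label{p}
p(\tau)=\min\{\deg\Phi \mid \Phi\text{ is a model and }\|T_n(\Phi)-T\|\le\tau\}.
\end{equation}
The maximum-entropy solution for $T+\tau I$ shows that $p(\tau)\le n\ell$.

\subsection{The index of a continuation}

Let $F_n(z)=\frac12C_0+C_1z+\dots+C_nz^n$. Since $\|C_k\|\le1$, we have $\|F_n\|\le n+\frac12$ on $\T$. A \emph{continuation} is a real rational $G$, analytic in $|z|\le1$, such that
\[
G=F_n+O(z^{n+1}),\qquad \|G\|\le Q^2\ \text{ on }\T .
\]
No positivity is required. Let $r$ be the number of singular values of $H(G)$ exceeding $\eps$, and let $\kappa_m$ be the number of negative eigenvalues of $T_{n+m}(G+G^*)+\eps I$. By interlacing, $0=\kappa_0\le\kappa_1\le\cdots$. The \emph{index} of $G$ is
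\begin{equation}\label{index}
\nu(G)=r+\sum_{m=1}^n\frac nm\,(\kappa_m-\kappa_{m-1}).
\end{equation}
When $\ell=1$ and the determinants of these Toeplitz matrices are nonzero, the sum runs over their sign changes.

\subsection{Some classical facts}

We shall use the following results.
\begin{itemize}
\item[(a)] (Fej\'er--Riesz) A positive semidefinite trigonometric polynomial equals $O^*O$ on $\T$, where $O$ is a polynomial of the same order. If it is positive definite, $O$ can be taken invertible in $|z|\le1$, and real if the given polynomial is real.
\item[(b)] (Carath\'eodory--Toeplitz) The blocks of a positive semidefinite block Toeplitz matrix are the moments of a positive matrix measure on $\T$ with finitely many atoms.
\item[(c)] (Adamjan--Arov--Krein and Nehari \cite{Glover,Peller}) Let $G$ be rational and analytic in $|z|\le1$, and let $H(G)$ have at most $k$ singular values exceeding $\tau$. Then there is a rational $G_0$, analytic in $|z|\le1$, with $\deg G_0\le k$ and $H(G-G_0)=H(\varphi)$ for some $\varphi$ with $\|\varphi\|\le\tau$ on $\T$.
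\item[(d)] (Szeg\H o \cite{Tilli}) If $\Phi$ is continuous and Hermitian and $f$ is continuous, then $\frac1{m+1}\tr f(T_m(\Phi))\to\int\tr f(\Phi)$.
\item[(e)] A real rational matrix of McMillan degree $d$ is a right coprime fraction $ND^{-1}$ of real polynomials, where the column degrees of $\left[\begin{smallmatrix}D\\N\end{smallmatrix}\right]$ add up to $d$ \cite{Kailath}.
\end{itemize}

\section{The Rank--Inertia Criterion}\label{sec:main}

\subsection{A weighted Pad\'e continuation}

For a real $\ell\times\ell$ polynomial $G$, let $\mathcal N(G)$ be the space of real $\ell\times2\ell$ functions $X=[A,\ B/\lambda]$, analytic in $|z|\le R$, such that
\begin{equation}\label{pade}
B=AG+O(z^{n+1}).
\end{equation}
We write $A_X$ for the first block of $X$. Let $\langle X,Y\rangle=\sum_kR^{2k}X_kY_k'$, which is the mean of $XY^*$ over $|z|=R$. Consider the problem
\begin{equation}\label{ls}
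\text{minimize }\ \tr\langle X,X\rangle\quad\text{over }X\in\mathcal N(G)\text{ with }A_X(0)=I .
\end{equation}
Deleting the powers above $z^n$ preserves \eqref{pade}. Hence \eqref{ls} is a finite linear least-squares problem, and its unique solution $X^\circ$ is a polynomial of order at most $n$. We call $X=\langle X^\circ,X^\circ\rangle^{-1/2}X^\circ$ the \emph{Pad\'e pair} of $G$. Note that $A_X(0)$ is positive definite.

The next lemma is the usual argument behind the Beurling--Lax theorem.

\begin{lemma}\label{lem:inner}
Let $X$ be the Pad\'e pair of $G$, and let $Y\in\mathcal N(G)$. On $|z|=R$, the function $YX^*$ has no Fourier coefficients of negative index, and its mean is $A_Y(0)A_X(0)^{-1}$. In particular, $XX^*=I$ there. If also $YY^*=I$ there, then $|\det A_Y(0)|\le\det A_X(0)$.
\end{lemma}

\begin{proof}
The space $\mathcal N(G)$ is invariant under left multiplication by constant matrices. The normal equations therefore say that $\langle W,X\rangle=0$ whenever $W\in\mathcal N(G)$ and $A_W(0)=0$. Taking $W=z^kY$ for $k\ge1$, and $W=Y-A_Y(0)A_X(0)^{-1}X$, gives the first statement. For $Y=X$ the function is also Hermitian, hence constant. If $YY^*=I$, the mean of $YX^*$ is a contraction, which gives the last statement.
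\end{proof}

Now let $[A,\ B/\lambda]$ be the Pad\'e pair of $F_n$. The fraction $A^{-1}B$ matches the data, but it may be unstable. We therefore replace the division by $L$ steps of iterative refinement and define
\begin{equation}\label{Fhat}
\hat F=F_n+\sum_{j=0}^{L-1}(I-A)^j(B-AF_n)=(I-A)^LF_n+\sum_{j=0}^{L-1}(I-A)^jB .
\end{equation}
This is a polynomial of order at most $(L+1)n$, and $\hat F=F_n+O(z^{n+1})$. By Lemma~\ref{lem:inner} and the maximum principle, $\|A\|\le1$ and $\|B\|\le\lambda$ in $|z|\le R$. Thus $\|\hat F\|\le3\lambda Q\le Q^2$ on $\T$, and $\hat F$ is a continuation.

\subsection{Main theorems}

\begin{theorem}\label{thm:upper}
Assume \eqref{T} and \eqref{standing}. Then every continuation $G$ satisfies
\[
p(cL\eps)\le c\,\ell L\,\nu(G).
\]
\end{theorem}

For the continuation \eqref{Fhat} there is a converse.

\begin{theorem}\label{thm:criterion}
There is an absolute constant $c$ such that, under \eqref{T} and \eqref{standing},
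\begin{equation}\label{criterion}
\frac{p(cL\eps)}{c\,\ell L}\ \le\ \nu(\hat F)\ \le\ cL^3\Big(p\Big(\frac{\eps}{cL^2}\Big)+1\Big).
\end{equation}
\end{theorem}

In the next theorem a \emph{step} is an exact arithmetic operation, a comparison, an evaluation of an elementary function, or a Schur or singular value decomposition of a matrix of size polynomial in $n$, $\ell$ and $L$.

\begin{theorem}\label{thm:algorithm}
Assume \eqref{T} and \eqref{standing}. In a number of steps polynomial in $n$, $\ell$ and $\log(1/\eps)$, one can compute a model $\Phi$ with
\[
\|T_n(\Phi)-T\|\le cL\eps,\qquad \deg\Phi\le c\,\ell L^4\Big(p\Big(\frac{\eps}{cL^2}\Big)+1\Big).
\]
\end{theorem}

In particular, suppose that $T$ is an estimate, with error at most $\eps/(cL^2)$, of the covariance matrix of an unknown model of degree $d$. Then the output is a valid model of degree $O(\ell L^4(d+1))$. This holds however close the true poles and zeros are to one another or to $\T$, and $d$ need not be known.

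\subsection{Back to the Covariance Extension Equation}

Let $\ell=1$, and suppose that the model of Theorem~\ref{thm:algorithm} has degree $k\le n$ and spectral-zero polynomial $\sigma$. Form CEE from the first $n+1$ normalized covariances of this model and the Schur polynomial $z^{n-k}\sigma(z)$. By \cite{BL}, its solution has rank $k$. Theorem~\ref{thm:algorithm} thus selects spectral zeros, together with a small adjustment of the data, for which $\rank P(\sigma)$ is minimal up to the stated factors.

\section{A Small Model Forces a Small Index}\label{sec:lower}

In this section we prove the second inequality in \eqref{criterion}. The point is that, on a circle slightly larger than $\T$, a model of degree $d$ has a normalized denominator whose mean square distance from $I$ is $O((dL+1)/n)$. The Pad\'e pair inherits this property.

\subsection{Normalized fractions on a larger circle}

\begin{lemma}\label{lem:fraction}
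Let $F$ be real, rational of degree $d$ and analytic in $|z|\le1$, with $F+F^*\ge0$ on $\T$ and $F(0)=F(0)'\le I$. Set
\begin{equation}\label{eta}
\eta=(dL+1)/n .
\end{equation}
Then $F=\beta\alpha^{-1}$, where $\alpha$ and $\beta$ are real and analytic in $|z|\le R$,
\[
\alpha^*\alpha+\lambda^{-2}\beta^*\beta=I\ \text{ on }|z|=R,\qquad \alpha(0)>0,\qquad \det\alpha(0)\ge e^{-\eta}.
\]
Moreover, the Pad\'e pair $[A_\circ,\ B_\circ/\lambda]$ of the Taylor polynomial of $F$ of order $n$ satisfies $\det A_\circ(0)\ge e^{-\eta}$.
\end{lemma}

\begin{proof}
Write $F=ND^{-1}$ as in (e), and set $W=\left[\begin{smallmatrix}D\\N/\lambda\end{smallmatrix}\right]$. By coprimeness, $W$ has full column rank everywhere, and $D$ is invertible in $|z|\le1$. By (a), $W^*W=O^*O$ on $|z|=R$, with $O$ real and invertible in $|z|\le R$. Take $\alpha=DO^{-1}$ and $\beta=NO^{-1}$, after multiplying $O$ by an orthogonal matrix to make $\alpha(0)>0$.

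By the Cauchy--Binet formula, $\det W^*W$ is a sum of squared moduli of polynomials of degree at most $d$. Hence $\frac12\log\det W^*W-d\log|z|$ is subharmonic in $z\ne0$, including at infinity. Comparing its means over $|z|=R$ and $\T$ gives
\[
\log|\det O(0)|\le d\log R+\tfrac12\int\log\det W^*W .
\]
On $\T$ we have $D^*N+N^*D\ge0$, so $W^*W\le V^*V$, where $V=(I+F/\lambda)D$. Since $V$ is invertible in $|z|\le1$, the last term is at most
\[
\log|\det V(0)|\le\log|\det D(0)|+\tr F(0)/\lambda\le\log|\det D(0)|+1/n .
\]
As $\log R\le L/n$, we obtain $\det\alpha(0)\ge e^{-\eta}$.

Applying this result to $F'$ and transposing gives a left fraction $F=\tilde\alpha^{-1}\tilde\beta$ with $\det\tilde\alpha(0)\ge e^{-\eta}$, for which $Y=[\tilde\alpha,\ \tilde\beta/\lambda]$ satisfies $YY^*=I$ on $|z|=R$. The last statement now follows from Lemma~\ref{lem:inner}.
\end{proof}

For $a$ analytic near $0$, let $\Lambda_m(a)=[a_{i-j}]_{i,j=0}^{m-1}$, which is block lower triangular. The map $\Lambda_m$ is multiplicative. If $a$ is analytic in $|z|\le1$, then $\|\Lambda_m(a)\|\le\max_\T\|a\|$.

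\begin{lemma}\label{lem:few}
Let $a$ be analytic and contractive in $|z|\le1$, with $a(0)>0$ and $\det a(0)\ge e^{-\eta}$. Then, for $t>0$, the matrix $I-\Lambda_m(a)$ is the sum of a matrix of norm at most $t$ and a matrix of rank at most $2m\eta/t^2$.
\end{lemma}

\begin{proof}
Since $\Lambda_m(a)$ is a contraction, the squared Frobenius norm of $I-\Lambda_m(a)$ is at most $2m\tr(I-a(0))\le-2m\log\det a(0)\le2m\eta$. So at most $2m\eta/t^2$ singular values exceed $t$.
\end{proof}

\subsection{Sensitivity to the data}

The proof of the following estimate is given in the appendix.

\begin{lemma}\label{lem:tent}
Let $E$ be a real matrix polynomial of order at most $n$ with $E(0)=E(0)'$. Then $\|E\|\le4L\|T_n(E+E^*)\|$ on $\T$.
\end{lemma}

The Pad\'e pair is uniformly insensitive to errors in the data, without any condition number.

\begin{lemma}\label{lem:perturb}
Let $X$ and $X_\circ$ be the Pad\'e pairs of $G$ and $G-E$, where $\|E\|\le t\lambda$ on $|z|=R$. Then $\|X-X_\circ\|^2\le cLt$ in $|z|\le R$.
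\end{lemma}

\begin{proof}
Let $A$ and $A_\circ$ be the first blocks, and work on $|z|=R$. We have
\[
Y:=X-[0,\ AE/\lambda]\in\mathcal N(G-E),\qquad Y_\circ:=X_\circ+[0,\ A_\circ E/\lambda]\in\mathcal N(G).
\]
The function $S=XX_\circ^*$ is a trigonometric polynomial of order at most $n$, and
\[
\|S-YX_\circ^*\|\le t,\qquad \|S^*-Y_\circ X^*\|\le t .
\]
By Lemma~\ref{lem:inner}, the part of $S$ with negative indices is a Fourier sum of $S-YX_\circ^*$ over $n$ consecutive indices. Its norm is therefore at most $ct\log n$. The second inequality gives the same bound for the part with positive indices.

Let $S_0$ be the mean of $S$, and let $\Theta=A(0)A_\circ(0)^{-1}$. Again by Lemma~\ref{lem:inner}, $\|S_0-\Theta\|\le t$ and $\|S_0^*-\Theta^{-1}\|\le t$, so $\|\Theta-\Theta^{-*}\|\le2t$. As a product of two positive definite matrices, $\Theta$ has positive eigenvalues. Choose an orthonormal basis in which $\Theta$ is upper triangular. Then $\Theta^{-*}$ is lower triangular, so
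\[
|\Theta_{jj}-1|\le|\Theta_{jj}-\Theta_{jj}^{-1}|\le2t,
\]
and $\Theta$ has the same strictly upper triangular part as $\Theta-\Theta^{-*}$. By dyadic splitting, this part is a sum of $\lceil\log_2\ell\rceil$ matrices, each a direct sum of submatrices of $\Theta-\Theta^{-*}$. Hence $\|\Theta-I\|\le cLt$, and so $\|S-I\|\le cLt$. The lemma follows from $(X-X_\circ)(X-X_\circ)^*=2I-S-S^*$ and the maximum principle.
\end{proof}

\subsection{The upper bound on the index}\label{subsec:indexbound}

Let $\Phi$ be a model of degree $d$ with $\|T_n(\Phi)-T\|\le\eps/(c_0L^2)$, where $c_0$ is a large absolute constant. Write $\Phi=F+F^*$ with $F(0)$ symmetric, and take $\eta,\alpha,\beta,A_\circ$ from Lemma~\ref{lem:fraction}. Let $E$ be the polynomial of order at most $n$ with $F+E=F_n+O(z^{n+1})$.

By Lemma~\ref{lem:tent}, $\|E\|\le ts$ on $\T$, where $t=320/(c_0L)$. Thus $\|E\|\le tsR^n=t\lambda$ on $|z|=R$. We fix $c_0$ so large that $t\le1$ and that Lemma~\ref{lem:perturb} gives
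\begin{equation}\label{close}
\|A-A_\circ\|\le\tfrac14\quad\text{in }|z|\le R .
\end{equation}

Set $U=\hat F-F-E$. Since $\sum_{j<L}(I-A)^jA=I-(I-A)^L$, formula \eqref{Fhat} yields
\begin{equation}\label{U}
U=\Big((I-A)^Lv+\sum_{j=0}^{L-1}(I-A)^jw\Big)\alpha^{-1},
\end{equation}
where
\[
v=(F_n-E)\alpha-\beta,\qquad w=B\alpha-A\beta-AE\alpha .
\]
Both $v$ and $w$ are analytic in $|z|\le R$ and divisible by $z^{n+1}$. Clearly $\|v\|\le3\lambda$ on $\T$. On $|z|=R$ we have $\|w\|\le2\lambda$, because $B\alpha-A\beta$ is $\lambda$ times the product of the contractions $[A,\ B/\lambda]$ and $\left[\begin{smallmatrix}-\beta/\lambda\\\alpha\end{smallmatrix}\right]$. By the Schwarz lemma,
\begin{equation}\label{schwarz}
\|w\|\le2\lambda R^{-n-1}\le2s\quad\text{on }\T .
\end{equation}

Fix $m\ge1$. By Lemma~\ref{lem:few} and \eqref{close},
\[
\Lambda_m(I-A)=N_1+K_1,\qquad \Lambda_m(I-\alpha)=N_2+K_2,
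\]
where $\|N_1\|,\|N_2\|\le\frac12$, $\rank K_1\le32m\eta$ and $\rank K_2\le8m\eta$. Then $\Lambda_m(\alpha)^{-1}-(I-N_2)^{-1}$ has rank at most $8m\eta$. For all $j\le L$, the range of
\[
(N_1+K_1)^j-N_1^j=\sum_{i<j}N_1^iK_1(N_1+K_1)^{j-1-i}
\]
lies in the single space $\sum_{i<L}N_1^i\operatorname{ran}K_1$, of dimension at most $32Lm\eta$. Divide \eqref{U} by $z^{n+1}$ and apply $\Lambda_m$. We find that $\Lambda_m(z^{-n-1}U)$ is a matrix of norm at most $2(3\lambda2^{-L}+4s)=14s$ plus a matrix of rank at most $(32L+8)m\eta$. This matrix is the lower left corner of $\Lambda_{n+m+1}(U)$, whose other entries vanish. Consequently, for every $m\ge1$,
\begin{equation}\label{split}
\Lambda_{n+m+1}(U)=N+K,\qquad \|N\|\le14s,\qquad \rank K\le33Lm\eta .
\end{equation}

Now
\[
T_{n+m}(\hat F+\hat F^*)=T_{n+m}(\Phi)+T_{n+m}(E+E^*)+N+N^*+K+K^* .
\]
On $\ker K$, the corresponding form is bounded below by $-30s>-\eps$. Hence $\kappa_m\le33Lm\eta$, and summation by parts gives
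\[
\sum_{m=1}^n\frac nm(\kappa_m-\kappa_{m-1})=\kappa_n+n\sum_{m=1}^{n-1}\frac{\kappa_m}{m(m+1)}\le33L(dL+1)(1+\log n).
\]

Finally, $H(\hat F)$ vanishes outside its leading $q\times q$ blocks, where $q=(L+1)n$. That section is the sum of the corresponding sections of $H(F)$, $H(E)$ and $H(U)$. The first has rank at most $d$, and the second has norm at most $s$. The third is, after reversing its block columns, a submatrix of \eqref{split} with $m=2q$. Since $15s<\eps$,
\[
r\le d+66L(L+1)(dL+1).
\]
Adding the two estimates gives $\nu(\hat F)\le cL^3(d+1)$, which is the second inequality in \eqref{criterion}.

\section{A Small Index Yields a Small Model}\label{sec:upper}

Next we prove Theorem~\ref{thm:upper}, which contains the first inequality in \eqref{criterion}. We split the indefinite density of the continuation by a scalar cutoff. One part is nearly positive at every frequency. The other is concentrated on a small set and has a nearly positive Toeplitz matrix of order $n$, so it can be replaced by a few narrow peaks.

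Fix a continuation $G$, write $\nu=\nu(G)$, and set
\[
\delta=Q^{-20},\qquad \rho=1-\delta .
\]
If $\kappa_5\ge1$, then $\nu\ge n/5$, and the bound $p(\eps)\le n\ell$ proves the theorem. We therefore assume that $\kappa_5=0$.

\subsection{Two lemmas on rational functions}

\begin{lemma}\label{lem:aak}
Let $W$ be rational and analytic in $|z|\le1$, and let $H(W)$ have at most $k$ singular values exceeding $\tau$. Then there is a rational $W_1$, analytic in $|z|\le1$, with $\deg W_1\le k$ and $\|W(\rho z)-W_1(z)\|\le cL\tau$ on $\T$.
\end{lemma}

\begin{proof}
Take $W_0$ and $\varphi$ from (c), with $W_0(0)=W(0)$. Then
\[
W(z)-W_0(z)=\int\varphi(\zeta)\frac{z\bar\zeta}{1-z\bar\zeta},
\]
which has norm at most $c\tau\log(1/\delta)$ for $|z|=\rho$. Set $W_1(z)=W_0(\rho z)$.
\end{proof}

\begin{lemma}\label{lem:negative}
Let $\Xi$ be rational and Hermitian on $\T$, without poles there. Suppose that $\deg\Xi\le k$, $\det\Xi\not\equiv0$ and $T_n(\Xi)\ge0$. Then the set $Z\subset\T$ on which $\Xi$ has a negative eigenvalue consists of at most $2k$ arcs, of total length at most $2\pi k/(n+1)$.
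\end{lemma}

\begin{proof}
Partition $T_{j(n+1)-1}(\Xi)$ so that its $j$ diagonal blocks equal $T_n(\Xi)$, and let $K$ be the part below these blocks. Each block row of $K$ has rank at most $\rank H(\Xi)\le k$. The form is nonnegative on $\ker K$, so there are at most $jk$ negative eigenvalues. Let $j\to\infty$ and apply (d) to continuous functions increasing to the indicator of $(-\infty,0)$. This bounds the length of $Z$. The endpoints of its arcs are zeros of $\det\Xi$, a scalar rational function with at most $2k$ poles and hence at most $2k$ zeros.
\end{proof}

On $\T$, define
\[
\Psi(z)=G(\rho z)+G(\rho z)^*+2\eps I .
\]
Then $\|\Psi\|\le Q^3$. For $m\le n$, the dilation by $\rho$ changes $T_{n+m}$ by at most $2n(2n+1)Q^2\delta\le\eps$ in norm. Therefore
\begin{equation}\label{Psi}
T_n(\Psi)\ge0,\qquad \|T_n(\Psi)-T\|\le3\eps,
\end{equation}
and $T_{n+m}(\Psi)$ has at most $\kappa_m$ negative eigenvalues.

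By Lemma~\ref{lem:aak}, after adding a multiple of $I$, there is a Hermitian rational $\Xi$ with
\begin{equation}\label{Xi}
\deg\Xi\le r,\qquad \det\Xi\not\equiv0,\qquad \Psi\le\Xi\le\Psi+cL\eps I\ \text{ on }\T .
\end{equation}
Lemma~\ref{lem:negative} applies to $\Xi$ with $k=r$. We let $Z$ denote the resulting set.

\subsection{Locating the negative eigenvalues}

For $1\le M\le n$, set $h_M=70L/M$ and $j=\lceil M/(11L)\rceil$. Let $k_M$ be the function
\[
\Big(\frac{\sin(j\theta/2)}{j\sin(\theta/2)}\Big)^{22L}
\]
divided by its mean. It is a nonnegative trigonometric polynomial of order less than $M$. Before normalization it equals $1$ at $\theta=0$, so its mean is at least $1/(2M)$. For $h_M\le|\theta|\le\pi$ it is at most $(\pi/(jh_M))^{22L}\le Q^{-22}$. Hence $k_M\le\delta$ for such $\theta$.

Write $S^h$ for the open $h$-neighborhood of $S\subset\T$. Then $0\le k_M*1_S\le1$, and
\begin{equation}\label{kernel}
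k_M*1_S\le\delta\ \text{ off }S^{h_M},\qquad k_M*1_{S^{h_M}}\ge1-\delta\ \text{ on }S .
\end{equation}

Let $M_*$ be the power of two with $n/16<M_*\le n/8$. For each $M=1,2,4,\dots,M_*$, divide $\T$ into $\lceil2\pi/h_M\rceil\le M$ equal arcs $\Delta$. The functions $\psi_\Delta=k_M*1_\Delta$ add up to $1$. Call $\Delta$ \emph{bad} if $T_{n+4M}(\psi_\Delta\Psi)$ has an eigenvalue below $-Q^{-6}$.

\begin{lemma}\label{lem:bad}
There are at most $9\kappa_{5M}$ bad arcs at level $M$.
\end{lemma}

\begin{proof}
Unless there is only one arc, the arcs have length at least $h_M/2$. Each is therefore at distance less than $2h_M$ from at most eight others. Select at least one ninth of the bad arcs so that their mutual distances are at least $2h_M$.

For a selected $\Delta$, write $\psi_\Delta=|w_\Delta|^2$ by (a). Choose a vector polynomial $x_\Delta$ of degree at most $n+4M$ with $\int\|x_\Delta\|^2=1$, such that $y_\Delta=w_\Delta x_\Delta$ satisfies $\int y_\Delta^*\Psi y_\Delta<-Q^{-6}$. For two different selected arcs, \eqref{kernel} gives $|w_\Delta w_{\tilde\Delta}|\le\delta^{1/2}$ on $\T$, and so $|\int y_\Delta^*\Psi y_{\tilde\Delta}|\le Q^{-7}$. There are fewer than $Q$ arcs, so the matrix $[\int y_\Delta^*\Psi y_{\tilde\Delta}]$ is negative definite by diagonal dominance. The $y_\Delta$ have degree at most $n+5M$, and hence there are at most $\kappa_{5M}$ of them.
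\end{proof}

Let $S_M$ be the union of the bad arcs at level $M$, and let $\gamma_M=1-k_M*1_{S_M}$. Since $\gamma_M$ is the sum of $\psi_\Delta$ over the remaining arcs,
\begin{equation}\label{good}
T_{n+4M}(\gamma_M\Psi)\ge-Q^{-5}I .
\end{equation}

\subsection{A multiscale cutoff}

We add one more level by setting $S_{2M_*}=Z$. For $M=1,2,4,\dots,2M_*$, define
\[
\xi_M=1-k_M*1_{S_M^{2h_M}},\qquad \chi_M=\xi_1\xi_2\xi_4\cdots\xi_M,\qquad \chi=\chi_{2M_*}.
\]
These functions take values in $[0,1]$, and $\chi_M$ has order less than $2M$. In particular, $\chi$ has order less than $n/2$. There are at most $L$ levels. By \eqref{kernel}, $\xi_M\le\delta$ on $S_M^{h_M}$, and $\xi_M\ge1-\delta$ off $S_M^{3h_M}$. Consequently $\xi_M(1-\gamma_M)\le\delta$ on $\T$ for $M\le M_*$, and
\begin{equation}\label{chi}
\chi\le\delta\ \text{ on }Z,\qquad 1-\chi\le L\delta\ \text{ off }\ \Omega:=\bigcup_MS_M^{3h_M}.
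\end{equation}

The next lemma is the central step. The part of $\Psi$ removed at level $2M$ lies where level $M$ certifies positivity for $4M$ additional lags, and this is enough to absorb the order of the cutoff.

\begin{lemma}\label{lem:cutoff}
$T_n((1-\chi)\Psi)\ge-Q^{-4}I$.
\end{lemma}

\begin{proof}
Since $\kappa_5=0$, the set $S_1$ is empty and $\chi_1=1$. Hence
\[
1-\chi=\sum_{M\le M_*}\omega_M,\qquad \omega_M:=\chi_M-\chi_{2M}.
\]
Here $0\le\omega_M\le\xi_M\le1$, and by (a), $\omega_M=|w|^2$ with $w$ of degree less than $4M$. Applying \eqref{good} to $wx$, for $x$ of degree at most $n$, gives $T_n(\omega_M\gamma_M\Psi)\ge-Q^{-5}I$. Also $\|\omega_M(1-\gamma_M)\Psi\|\le\delta Q^3$. Thus $T_n(\omega_M\Psi)\ge-2Q^{-5}I$. Now sum over $M$ and use $2L\le Q$.
\end{proof}

Let $\Omega_+=\Omega^{2h_n}$, which is contained in $\bigcup_MS_M^{5h_M}$. A bad arc of level $M$, enlarged by $5h_M$, is covered by $cn/M$ arcs of length $L/n$. By Lemma~\ref{lem:negative}, the enlarged set $Z$ is covered by $cr$ such arcs. Moreover,
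\[
\sum_{M\le M_*}\frac{\kappa_{5M}}M\le10\sum_{m=1}^n\frac{\kappa_m-\kappa_{m-1}}m .
\]
By Lemma~\ref{lem:bad}, we can therefore partition $\Omega_+$ into
\begin{equation}\label{pieces}
J\le c\nu
\end{equation}
\emph{pieces}, each contained in an arc of length $L/n$. On such an arc, and for $|k|\le n$, the function $e^{\ii k\theta}$ differs from a Taylor polynomial in $\theta$ of degree less than $20L$ by at most
\begin{equation}\label{taylor}
L^{20L}/(20L)!\le\delta .
\end{equation}

\subsection{Construction of the model}

We first treat $(1-\chi)\Psi$. By Lemma~\ref{lem:cutoff} and (b), there is a positive matrix measure $\mu$ whose moments of orders $|k|\le n$ are those of $(1-\chi)\Psi+Q^{-4}I$. Its mass satisfies $\|\mu(\T)\|\le2Q^3$. The function $\xi=1-k_n*1_{\Omega^{h_n}}$ is nonnegative, has order less than $n$, is at most $\delta$ on $\Omega$, and is at least $\frac12$ off $\Omega_+$. By \eqref{chi},
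\[
\tfrac12\,\mu(\T\setminus\Omega_+)\le\int\xi\,d\mu\le(L\delta Q^3+Q^{-4})I\le2Q^{-4}I .
\]
Discarding the part of $\mu$ outside $\Omega_+$ thus changes each moment by at most $4Q^{-4}$.

On each piece we apply Gauss quadrature. In $L^2$ of the restriction of $\mu$ to the piece, compress multiplication by $\theta$ to the vector polynomials in $\theta$ of degree less than $20L$. The compression $P$ is Hermitian, acts on a space of dimension at most $20\ell L$, and has its spectrum in the closed arc. If $V$ embeds $\mathbb C^\ell$ as the constant polynomials, then $V^*P^jV=\int\theta^jd\mu$ over the piece, for $j<20L$. The spectral decomposition of $P$ therefore gives at most $20\ell L$ positive atoms of rank one with the same polynomial moments. By \eqref{taylor}, substituting these atoms on all pieces changes each moment of order $|k|\le n$ by at most $2\delta\|\mu(\T)\|$.

Finally, replace each atom by a Poisson kernel of radius $\rho$ with the same center and weight. Each of these has degree at most one, and the moments change by at most $n\delta\|\mu(\T)\|$. Altogether, every moment is now within $6Q^{-4}$ of that of $(1-\chi)\Psi$. We have obtained a rational $\Phi_1\ge0$ with
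\begin{equation}\label{Phi1}
\deg\Phi_1\le20\ell LJ,\qquad \|T_n(\Phi_1)-T_n((1-\chi)\Psi)\|\le6(2n+1)Q^{-4}\le\eps .
\end{equation}

Next we treat $\chi\Psi$. The nonzero entries of $H(\chi)$ are among the numbers
\[
-\int(1-\chi)\,e^{-\ii(j-1)\theta}e^{-\ii k\theta},\qquad 1\le j,k\le n .
\]
Restrict this integral to $\Omega_+$, and on each piece replace $e^{-\ii k\theta}$ by its Taylor polynomial. The resulting matrix has rank at most $20LJ$. By \eqref{chi} and \eqref{taylor}, it differs from $H(\chi)$ by at most $n(L+1)\delta\le Q^{-18}$ in norm. Dilation by $\rho$ changes $\chi$ by at most $n^2\delta\le Q^{-18}$. Lemma~\ref{lem:aak}, applied to the analytic part of $\chi$, therefore gives a rational $\tilde\chi$, real-valued on $\T$, with
\[
\deg\tilde\chi\le20LJ,\qquad |\chi-\tilde\chi|\le cLQ^{-18}.
\]
Together with \eqref{Xi}, this shows that $\|\tilde\chi\,\Xi-\chi\Psi\|\le cL\eps$ on $\T$.

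Off $Z$ we have $\Xi\ge0$, and hence $\chi\Psi\ge-cL\eps I$. On $Z$ we have $\|\chi\Psi\|\le\delta Q^3\le\eps$, by \eqref{chi}. For a suitable absolute constant $c_1$, the function $\Phi_2=\tilde\chi\,\Xi+c_1L\eps I$ is thus positive definite on $\T$, and
\begin{equation}\label{Phi2}
\deg\Phi_2\le r+20\ell LJ,\qquad \|\Phi_2-\chi\Psi\|\le cL\eps .
\end{equation}

By \eqref{Psi}, \eqref{pieces}, \eqref{Phi1} and \eqref{Phi2}, the sum $\Phi_3=\Phi_1+\Phi_2$ is positive definite, has degree at most $c\ell L\nu$, and satisfies $\|T_n(\Phi_3)-T\|\le cL\eps$. It need not be real, so we take
\[
\Phi(e^{\ii\theta})=\tfrac12\Big(\Phi_3(e^{\ii\theta})+\overline{\Phi_3(e^{-\ii\theta})}\Big),
\]
with entrywise conjugation. This is a model. Its degree is at most $2\deg\Phi_3$, and its error is no larger, since $T$ is real. Theorems~\ref{thm:upper} and~\ref{thm:criterion} are proved.

\subsection{An algorithm for nearly minimal realization}

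The construction above, with $G=\hat F$, consists of the following operations.
\begin{enumerate}
\item Solve \eqref{ls} and form $\hat F$. If $\kappa_5\ge1$, return the maximum-entropy solution for $T+\eps I$.
\item Compute $\Xi$ by the formulas of \cite{Glover}, choosing the added constant so that $\Xi(1)$ is nonsingular. Find $Z$ from the zeros of $\det\Xi$ and one test point between consecutive zeros.
\item Find the bad arcs by fewer than $n$ eigenvalue tests, and form $\chi$. The Fourier coefficients of the indicator of an arc are explicit.
\item Compute $\mu$. To do so, write the positive semidefinite Toeplitz matrix as a Gram matrix, extend the block shift of its vectors to a unitary matrix, and diagonalize. Apply the quadrature on each piece to obtain $\Phi_1$.
\item Compute $\tilde\chi$ by \cite{Glover}, and form $\Phi_2$ and $\Phi$.
\end{enumerate}
All matrices and polynomials involved have size polynomial in $n$, $\ell$ and $L$, and so has the number of steps. The degree of the output is at most $c\ell L\nu(\hat F)$. The second inequality in \eqref{criterion} now proves Theorem~\ref{thm:algorithm}.

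\section{Some Examples}\label{sec:examples}

\subsection{Repairing a stable deterministic realization}

Hankel factorization may return a stable function that is not positive real \cite{LP,DLM}. The cost of repairing it is controlled by how long its covariance sequence stays positive.

\begin{corollary}\label{cor:repair}
Assume \eqref{T} and \eqref{standing}. Let $G$ be a continuation of degree $d$ such that $T_{n+m}(G+G^*)\ge0$, where $0\le m\le n$. Then
\[
p(cL\eps)\le c\,\ell L\,d\,\frac n{m+1}.
\]
\end{corollary}

\begin{proof}
The matrix $T_{2n}(G+G^*)$ has two positive semidefinite diagonal blocks, $T_n$ and $T_{n-1}$, and its off-diagonal block has rank at most $d$. So $\kappa_n\le d$. Also $\kappa_m=0$ and $r\le d$. Hence $\nu(G)\le d+dn/(m+1)$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{Data of algebraic degree one}

The following family shows that the Hankel rank alone is not a criterion, even with a tolerance. It also shows that the weight $n/m$ in \eqref{index} is correct up to a logarithm.

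\begin{proposition}\label{prop:example}
Let $\ell=1$, $1\le m\le n$, and
\[
C_0=1,\qquad C_1=\frac1{2\cos\frac{\pi}{n+m+3/2}},\qquad C_2=\dots=C_n=0 .
\]
For all $n$ larger than an absolute constant,
\[
\frac{n}{c\,m\log n}-1\ \le\ p(n^{-4})\ \le\ c\,\frac nm\log n .
\]
\end{proposition}

\begin{proof}
Take $G=\frac12+C_1z$. The eigenvalues of $T_k(G+G^*)$ are $1-2C_1\cos\frac{j\pi}{k+2}$ for $1\le j\le k+1$. They are all positive for $k<n+m$. For $n+m\le k\le2n$ exactly one is negative. By the mean value theorem it is at most $-\frac{3\pi}2(n+m+2)^{-3}<-\frac13n^{-3}$. Thus $\nu(G)=1+n/m$ whenever $\eps\le\frac13n^{-3}$. Theorem~\ref{thm:upper} with $\eps=n^{-5}$ gives the upper bound.

For the lower bound, take $\eps=\frac13n^{-3}$. Let $F+F^*$ be a model of degree $d$ with error at most $n^{-4}$, and define $\alpha,\beta,\eta,E$ as in subsection~\ref{subsec:indexbound}. For large $n$, Lemma~\ref{lem:tent} gives $|E|\le s$ on $\T$, and $|G|\le\lambda$ on $|z|=R$. The function $(G-F-E)\alpha$ is then bounded by $3\lambda$ on $|z|=R$ and divisible by $z^{n+1}$, so it is bounded by $3s$ on $\T$.

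If $8m\eta<1$, Lemma~\ref{lem:few} gives $\|\Lambda_m(\alpha)^{-1}\|\le2$, and hence $\|\Lambda_{n+m+1}(G-F-E)\|\le6s$. It follows that $T_{n+m}(G+G^*)\ge-14sI>-\eps I$, a contradiction. Therefore $dL+1\ge n/(8m)$.
\end{proof}

All these sequences have algebraic degree one and lie within $O(n^{-2})$ of one another. Yet their positive degrees at tolerance $n^{-4}$ range from $O(\log n)$ to at least a multiple of $n/\log n$.

\section{Concluding Remarks}\label{sec:concl}

At a positive tolerance, and up to the factors in \eqref{criterion}, two quantities determine the size of a stochastic realization: a Hankel rank, and the lags at which a deterministic continuation loses positivity. Both are found by linear algebra, and so is a model of the predicted size.

The results do not determine the exact positive degree, since $L\to\infty$ as $\eps\to0$. We have not optimized the constants or the powers of $L$, and the degree bound in Theorem~\ref{thm:algorithm} improves on the maximum-entropy bound $n\ell$ only for long windows. The algorithm has been analyzed in exact arithmetic only. Finally, the factor $\ell$ comes from using a scalar cutoff, while the upper bound on the index has no such factor. We do not know whether a matrix-valued cutoff can remove it, or whether the criterion extends to the general interpolation nodes of \cite{CL}.

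\appendix

\begin{proof}[Proof of Lemma~\ref{lem:tent}]
Let $\tau=\|T_n(E+E^*)\|$ and $z\in\T$. For positive integers $w\le a$ with $a+w\le n+1$, define the tent $t_{w,a}(k)=\max(0,1-|k-a|/w)$. Then
\[
\sum_kt_{w,a}(k)E_kz^k=\frac1w\sum_{i=a}^{a+w-1}\ \sum_{j=0}^{w-1}E_{i-j}z^{i-j}.
\]
The right member has the form $V_1^*T_n(E+E^*)V_2$ with isometries $V_1$ and $V_2$, so its norm is at most $\tau$.

Let $D_w$ be the sum of the tents $t_{w,a}$ over $a=w,2w,\dots$ with $a+w\le n+1$. Then $D_1$ is the indicator of $\{1,\dots,n\}$, and $D_w=0$ if $2w>n+1$. Since
\[
t_{2w,a}=\tfrac12t_{w,a-w}+t_{w,a}+\tfrac12t_{w,a+w},
\]
the difference $D_w-D_{2w}$ is a combination of at most three tents, with coefficients in $[0,1]$. Summing over $w=1,2,4,\dots$ expresses $D_1$ by at most $3L$ such terms. As $\|E_0\|\le\tau/2$, we conclude that $\|E(z)\|\le(3L+\frac12)\tau\le4L\tau$.
\end{proof}

\begin{thebibliography}{99}

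\bibitem{Kalman} R. E. Kalman, Realization of covariance sequences, \emph{Proc. Toeplitz Memorial Conference}, Tel Aviv, 1981.

\bibitem{G87} T. T. Georgiou, Realization of power spectra from partial covariance sequences, \emph{IEEE Trans. Acoustics, Speech and Signal Processing}, 35:438--449, 1987.

\bibitem{BLGM} C. I. Byrnes, A. Lindquist, S. V. Gusev and A. S. Matveev, A complete parameterization of all positive rational extensions of a covariance sequence, \emph{IEEE Trans. Automatic Control}, 40:1841--1857, 1995.

\bibitem{BL} C. I. Byrnes and A. Lindquist, On the partial stochastic realization problem, \emph{IEEE Trans. Automatic Control}, 42:1049--1070, 1997.

\bibitem{CL} Y. Cui and A. Lindquist, The Covariance Extension Equation: A Riccati-type approach to analytic interpolation, arXiv:2010.07081.

\bibitem{L17} A. Lindquist, Partial realization theory and system identification redux, \emph{Proc. 11th Asian Control Conference}, 2017, pp. 1946--1950; arXiv:1706.05495.

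\bibitem{LP} A. Lindquist and G. Picci, Canonical correlation analysis, approximate covariance extension, and identification of stationary time series, \emph{Automatica}, 32:709--733, 1996.

\bibitem{DLM} A. Dahl\'en, A. Lindquist and J. Mari, Experimental evidence showing that stochastic subspace identification methods may fail, \emph{Systems and Control Letters}, 34:303--312, 1998.

\bibitem{Enqvist} P. Enqvist, Approximative covariance interpolation, arXiv:1104.1880.

\bibitem{RKL} A. Ringh, J. Karlsson and A. Lindquist, Multidimensional rational covariance extension with approximate covariance matching, arXiv:1704.08326.

\bibitem{MSM} J. Mari, P. Stoica and T. McKelvey, Vector ARMA estimation: A reliable subspace approach, \emph{IEEE Trans. Signal Processing}, 48:2092--2104, 2000.

\bibitem{Glover} K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, \emph{Int. J. Control}, 39:1115--1193, 1984.

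\bibitem{KLMMS} M. Kapralov, H. Lawrence, M. Makarov, C. Musco and K. Sheth, Toeplitz low-rank approximation with sublinear query complexity, arXiv:2211.11328.

\bibitem{GGT} P. Gonnet, S. G\"uttel and L. N. Trefethen, Robust Pad\'e approximation via SVD, \emph{SIAM Review}, 55:101--117, 2013.

\bibitem{WB} L. R. Welch and E. R. Berlekamp, Error correction for algebraic block codes, U.S. Patent 4,633,470, 1986.

\bibitem{Ostrovskii} D. M. Ostrovskii, Near-optimal and tractable estimation under shift-invariance, arXiv:2411.03383.

\bibitem{Peller} V. V. Peller, \emph{Hankel Operators and Their Applications}, Springer, 2003.

\bibitem{Tilli} P. Tilli, A note on the spectral distribution of Toeplitz matrices, \emph{Linear and Multilinear Algebra}, 45:147--159, 1998.

\bibitem{Kailath} T. Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.

\end{thebibliography}

\end{document}
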